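# A Short Proof of Benign Overfitting with Class-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Chen (2025) state a phase transition between benign and harmful overfitting for two-layer ReLU networks whose input noise depends on the class. We show that their theorem is false as printed, and we give a short proof of a corrected version of all its parts. One induction determines, up to constants, the accumulated gradient of every training example at every time. It replaces the two training stages, the loss-ratio induction and the orthant counting of the original argument. Each of our five corrections comes with a counterexample to the uncorrected statement. We also impose one restriction that we have not shown to be necessary: for non-Gaussian noise, the long-tail bound is proved only for tail levels up to an explicit threshold, of order at least $\sqrt n$.

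## 1. Introduction

A network that interpolates its training data memorizes the noise in that data. In the feature-noise model of Cao et al. (2022) and Kou et al. (2023a), all classes share one noise distribution, so what is memorized says nothing about the label. Xu and Chen (2025) let the noise covariance depend on the class. Their Theorem 3.4 asserts that the training loss converges, that a large signal-to-noise ratio gives small test error, and that a large noise correlation ratio gives small error on long-tailed data. It also asserts that the error is constant when both ratios are small.

Their proof uses twenty auxiliary lemmas and studies the singular values of the trained weights. This leads to the question:

> *How much of the training trajectory must be understood to obtain the phase transition?*

One number per class is enough. Our contributions are as follows.

- **A short proof.** We show that every example of class $k$ accumulates a gradient of order $\omega_k$, an explicit logarithmic function of time. The training bound then follows from a one-step descent inequality, and the test bounds from tail estimates for linear forms. The proof uses six lemmas and standard concentration inequalities.
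- **A corrected statement.** No proof of the printed theorem exists, because it fails in five separate ways (Appendix D). Section 3 lists the repairs and says when our bounds reduce to the printed ones.
- **Stronger conclusions in other respects.** Our bounds hold at every iterate after an explicit time, with arbitrary noise traces across classes. We need no lower bound on the initialization scale and no bound on condition numbers.

### 1.1 Related Work

**Benign overfitting in networks.** The closest work is Xu and Chen (2025), whose model, statements and two ratios we use. We know of no other proof of their theorem. Zhang et al. (2026) study private training in the same model. Expanding the weights in the training patches is due to Cao et al. (2022). The persistence of active neurons is used by Kou et al. (2023a). The idea that the ReLU limits the coefficients of other classes appears there and in Xu and Chen (2025).

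**Balance between examples.** Chatterji and Long (2021), Frei et al. (2022), Kou et al. (2023a) and Xu and Chen (2025) bound ratios of loss derivatives at each step. Kou et al. (2023b) obtain logarithmic growth from a scalar recursion, after proving a separate balance lemma for data of comparable norms. Meng et al. (2024) use a related comparison of sequences. Our Lemma A.3 is a weighted form of the recursion of Kou et al. (2023b). Our simplification is to apply it twice, so that the recursion itself gives the balance.

**Probabilistic tools.** Lemma A.2 is a standard net argument, as in Rudelson and Vershynin (2013). Splitting a sum into blocks to bound its tail from below follows Montgomery-Smith (1990).

### 1.2 Notation

A *constant* depends only on the number of classes, the sub-Gaussian parameter and the bounds on the feature norms. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $c,c'$ are positive constants that may change between uses. None of them depends on the large parameter $C$ below, which is chosen last. We put $\iota=(\log C)^{-1/2}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\operatorname{sr}(M)=\|M\|_F^2/\|M\|_{\rm op}^2$ for the stable rank.

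## 2. Problem Setup

The model is that of Xu and Chen (2025).

**Data distribution.** There are $K\ge2$ classes. An input $x\sim\mathcal D_k$ from class $k$ consists of two patches in $\mathbb R^d$, in random order: a feature $u_k$ and noise $\xi=A_k\zeta$. The coordinates of $\zeta$ are i.i.d., symmetric and sub-Gaussian, with variance one. The features are orthogonal, $\|u_k\|\asymp1$, and $A_j^\top u_k=0$ for all $j,k$.

**Learner model.** With $\sigma(z)=\max\{z,0\}$, the output for class $j$ is
$$F_j(W,x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{jr},u_k\rangle)+\sigma(\langle w_{jr},\xi\rangle)\big].$$
The input is misclassified if $F_j>F_k$ for some $j$. We write $\mathcal L^{0-1}_{\mathcal P}$ for the probability of this under a distribution $\mathcal P$.

**Training objective.** We draw $n$ independent examples $(x_i,y_i)$, with noise $\xi_i=A_{y_i}\zeta_i$, and condition on the labels throughout. Let $\operatorname{logit}_j=e^{F_j}/\sum_le^{F_l}$. The objective is $\mathcal L_S=\frac1n\sum_i\mathcal L_i$, where $\mathcal L_i=-\log\operatorname{logit}_{y_i}(W,x_i)$.

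**Initialization and training algorithm.** The vectors $w_{jr}^{(0)}$ are independent $\mathcal N(0,\sigma_0^2I)$, and $W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L_S(W^{(t)})$. We set $\sigma'(0)=0$, although the proof of the theorem allows any value in $[0,1]$.

## 3. Main Results

Let $S_k=\{i:y_i=k\}$, and write
$$n_k=|S_k|,\quad \mu_k=\|u_k\|^2,\quad \tau_k=\operatorname{Tr}(A_k^\top A_k),\quad \rho_{kj}=\|A_k^\top A_j\|_F,\quad \Lambda=\log(n^2/\delta),$$
$$\alpha=\sigma_0\max_k\max\big\{\sqrt{\mu_k\log(Km/\delta)},\ \sqrt{\tau_k}\log(Km/\delta)\big\}.$$
Our first condition is implied by Condition 3.1 of Xu and Chen.

**Condition 3.1.** For $\delta\in(0,1)$, a sufficiently large $C$, and all $j,k,l$:

- (a) $\tau_k\ge Cn\Lambda\rho_{kj}$, $\ \rho_{kj}\ge C\sqrt{\log(K/\delta)}\,\|A_k^\top A_j\|_{\rm op}$, and $\rho_{kl}\le C\rho_{kj}$.
- (b) $m\ge Cn$, $\ n\ge C\log(m/\delta)$, and $n_k\ge1$.
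- (c) $\eta\le 1/(C(\mu_k+\tau_k))$ and $0<\alpha\le\min\{\rho_{kj},\mu_k\}/(Cn)$.

The trajectory is described by
$$h=\frac{\eta}{mn},\qquad D_k=\tau_k+n_k\mu_k,\qquad \omega_k(t)=\frac{\log(1+htD_k)}{D_k}.$$
Since $\log(1+htD)$ increases with $D$ and $\log(1+htD)/D$ decreases,
$$\omega_j(t)\le\omega_k(t)\max\{1,D_k/D_j\}.\tag{1}$$
For a test class $k$ and a time $T$, put $\omega_j=\omega_j(T)$, $\nu_j=\omega_j\sqrt{n_j}\,\rho_{kj}$, and
$$\mathrm{SNR}_{kj}=\frac{\omega_k^2}{\omega_j^2}\cdot\frac{n_k^2\mu_k^2}{n_j\rho_{kj}^2},\qquad \Gamma_{kj}=\frac{\nu_k^2}{\nu_j^2}=\frac{\omega_k^2}{\omega_j^2}\cdot\frac{n_k\rho_{kk}^2}{n_j\rho_{kj}^2}.$$
The next condition is new, and only the test bounds use it.

**Condition 3.2.** For all $j$: (a) $\operatorname{sr}(A_k^\top A_j)\ge Cn$, and (b) $\alpha\le\nu_j/C$.

For homogeneous isotropic noise, (a) follows from Condition 3.1. Part (b) follows from it whenever $\omega_j\sqrt{n_j}\ge1/n$.

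**Definition 3.3 (Long-tailed data).** Let $R(\xi)=\{r:\langle w^{(T)}_{kr},\xi\rangle>0\}$ and $L>0$. As in Xu and Chen, $\mathcal T_k$ is $\mathcal D_k$ conditioned on
$$\sum_{r=1}^m\sigma(\langle w_{kr}^{(T)},\xi\rangle)\ge L\Big\|A_k^\top\sum_{r\in R(\xi)}w_{kr}^{(T)}\Big\|.$$
We define $\mathcal T_k^{\rm all}$ in the same way, with the right-hand sum taken over all $r\in[m]$.

**Theorem 3.4.** Fix $k$ and assume Condition 3.1. With probability at least $1-\delta$, the following holds for all $\epsilon\in(0,1]$ and all
$$T\ge T_\epsilon:=\frac{C_0m}{\eta\epsilon}\sum_j\frac{n_j}{D_j},\qquad\text{where } T_\epsilon\lesssim\frac{mK}{\eta\epsilon}.$$

1. **Training loss.** $\mathcal L_S(W^{(T)})\le\epsilon$.

If Condition 3.2 also holds, then:

2. **Benign overfitting.**

   (a) If $\min_{j\ne k}\mathrm{SNR}_{kj}\ge C_1$, then
   $$\mathcal L^{0-1}_{\mathcal D_k}(W^{(T)})\le\sum_{j\ne k}e^{-c_1\mathrm{SNR}_{kj}}.$$

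   (b) Suppose $\min_{j\ne k}\Gamma_{kj}\ge C_2$. Let $0<L\le c_4\sqrt{\operatorname{sr}(A_k^\top A_k)}$, or let $L>0$ be arbitrary if the noise is Gaussian. Then
   $$\mathcal L^{0-1}_{\mathcal T_k^{\rm all}}(W^{(T)})\le\sum_{j\ne k}e^{-c_2L^2\Gamma_{kj}},$$
   $$\mathcal L^{0-1}_{\mathcal T_k}(W^{(T)})\le\sum_{j\ne k}e^{-c_2L^2\Gamma_{kj}}+\mathbb P_{\mathcal T_k}\big[|R(\xi)|<0.7m\big].$$

3. **Harmful overfitting.** If $\min_{j\ne k}\mathrm{SNR}_{kj}\le C_3$ and $\min_{j\ne k}\Gamma_{kj}\le C_3$, then $\mathcal L^{0-1}_{\mathcal D_k}(W^{(T)})\ge c_3$.

The numbers $C_0\ge1$, $C_1,C_2,C_3$ and $c_1,\dots,c_4$ are positive constants.

**Recovering the printed ratios.** Xu and Chen's ratios are ours without the factor $\omega_k^2/\omega_j^2$. By (1), this factor is of constant order when the $D_j$ are comparable, and it can then be absorbed into the constants. By Lemma 4.1 below, it is also of constant order whenever the constant loss ratio asserted in their Lemma 4.7 holds.

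**What had to change.** Each example below satisfies their entire Condition 3.1.

| Change | Problem in the original argument | Example |
|---|---|---|
| Time $T_\epsilon$ in place of $\tilde O(\eta^{-1}\epsilon^{-1}\max\{n\max_j\tau_j,\sqrt{md}\sigma_0,\sqrt{mK}\})$ | A distance is used where its square is needed. Our $T_\epsilon$ is within the squared bound. | D.1 |
| Factor $\omega_k^2/\omega_j^2$ | The loss ratio need not be constant across classes. | D.2 |
| Condition 3.2(b) | The initialization can dominate test outputs. | D.3 |
| Extra term for $\mathcal T_k$ | Inputs that activate few neurons are discarded, but can dominate $\mathcal T_k$. | D.4 |
| Condition 3.2(a) | Learned coefficients are treated as independent of the noise. | D.5 |

**Remark 3.5.** We do not know whether the upper limit on $L$ for non-Gaussian noise is necessary. Under Condition 3.2 it is at least $c_4\sqrt{Cn}$.

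## 4. Proof Overview

Three lemmas carry the argument. They hold together with probability at least $1-\delta$, the last two under Condition 3.2 and for $T\ge T_1$. Appendices A–C contain the complete proof.

### 4.1 Statement 1

Define
$$\ell_i^{(t)}=1-\operatorname{logit}_{y_i}(W^{(t)},x_i),\qquad b_i^{(t)}=h\sum_{s<t}\ell_i^{(s)},\qquad N_i=\{r:\langle w^{(0)}_{y_ir},\xi_i\rangle>0\}.$$

**Lemma 4.1.** For all $i$ and $t$, we have $b_i^{(t)}\asymp\omega_{y_i}(t)$ and $\ell_i^{(t)}\asymp\mathcal L_i^{(t)}$. Moreover, $\langle w^{(t)}_{y_ir},\xi_i\rangle>0$ for every $r\in N_i$.

The neurons in $N_i$ make each step reduce the loss by a multiple of its square, which gives Statement 1.

### 4.2 Statements 2 and 3

A test input of class $k$ sees a neuron's noise component through $v_{jr}=A_k^\top w_{jr}^{(T)}$. Put $v_j(R)=\frac1m\sum_{r\in R}v_{jr}$ and $\bar v_j=v_j([m])$.

**Lemma 4.2.** For all $j,r$, we have $\|v_{jr}\|\lesssim\nu_j$. If $|R|\ge0.7m$, then $\|v_j(R)\|\gtrsim\nu_j$.

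Thus a competing output $F_j$ has scale $\nu_j$. Statement 2(a) is its upper tail, and Statement 3 is its anti-concentration. Statement 2(b) also needs a lower bound on the probability of the conditioning event.

**Lemma 4.3.** There are constants $c_0,p>0$ such that $\mathbb P_\zeta[\langle\bar v_k,\zeta\rangle\ge c\sqrt q\,\nu_k]\ge p^q$ for all integers $1\le q\le c_0\operatorname{sr}(A_k^\top A_k)$. For Gaussian noise this holds for all $q\ge1$.

## 5. Conclusions

The corrected phase transition follows from a constant-factor estimate of accumulated gradients. The same estimate shows that a class with a larger noise trace is learned with smaller coefficients. This effect can move the class from the benign to the harmful regime even when its printed signal-to-noise ratio is large.

## A. Key Lemmas

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $X$ has independent centered coordinates with $\|X_a\|_{\psi_2}\lesssim1$, then
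$$\mathbb P\big[|X^\top BX-\mathbb EX^\top BX|>t\big]\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|_{\rm op}\}\big).$$
For every fixed $v$ we also have, with a constant $p>0$,
$$\|\langle v,\zeta\rangle\|_{\psi_2}\lesssim\|v\|,\qquad \mathbb P\big[\langle v,\zeta\rangle\ge\|v\|/2\big]\ge p.\tag{2}$$
The first bound is the usual one for independent sub-Gaussian sums. The second follows from symmetry and the Paley–Zygmund inequality for $\langle v,\zeta\rangle^2$.

**Lemma A.1.** With probability at least $1-\delta/2$, for all indices:

1. $\frac12\tau_{y_i}\le\|\xi_i\|^2\le\frac32\tau_{y_i}$. For $i\ne i'$, $|\langle\xi_i,\xi_{i'}\rangle|\le\chi\min\{\tau_{y_i},\tau_{y_{i'}}\}$, where $\chi\lesssim\iota/(Cn)$.
2. $|\langle w^{(0)}_{jr},u_k\rangle|$, $|\langle w^{(0)}_{jr},\xi_i\rangle|$ and $\|A_k^\top w_{jr}^{(0)}\|$ are all $\lesssim\alpha$.
3. $|N_i|\ge0.4m$, and $\langle w^{(0)}_{kr},u_k\rangle>0$ for at least $0.4m$ indices $r$.

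*Proof.* Let $i\in S_k$ and $i'\in S_j$, possibly equal. Hanson–Wright and a union bound show that $\langle\xi_i,\xi_{i'}\rangle$ deviates from its mean by
$$\lesssim\rho_{kj}\sqrt\Lambda+\|A_k^\top A_j\|_{\rm op}\Lambda\lesssim\iota\Lambda\rho_{kj}\le\frac{\iota\min\{\tau_k,\tau_j\}}{Cn}.$$
Here we used $\Lambda\ge\log C$ and Condition 3.1(a). Given the data, part 2 is Gaussian concentration with $n\le m$, and part 3 is Hoeffding's inequality for $m$ fair signs. ∎

We work on this event from now on. Let $Z_j$ be the matrix with columns $\zeta_i$, $i\in S_j$.

**Lemma A.2.** Fix $j$ and a matrix $M\ne0$. Except with probability $2\cdot9^ne^{-c\operatorname{sr}(M)}$, we have $\|MZ_j\beta\|\asymp\|M\|_F\|\beta\|$ for all $\beta$ simultaneously.

*Proof.* For a fixed unit $\beta$, the coordinates of $Z_j\beta$ are independent, centered and sub-Gaussian, with variance one. By Hanson–Wright, $\|MZ_j\beta\|^2$ is within $\frac14\|M\|_F^2$ of $\|M\|_F^2$, except with probability $2e^{-c\operatorname{sr}(M)}$. The unit sphere has a $\frac14$-net of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Chapter 4). Apply this to $Z_j^\top M^\top MZ_j-\|M\|_F^2I$. ∎

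**Lemma A.3.** Suppose $x_0=0$, $0\le a_s\le1$, and
$$a_se^{-c'x_s}\lesssim x_{s+1}-x_s\lesssim a_se^{-cx_s}\qquad(s<t).$$
Then $x_t\asymp\log(1+\sum_{s<t}a_s)$.

*Proof.* The increments are bounded, so $e^{cx_{s+1}}-e^{cx_s}\lesssim a_s\lesssim e^{c'x_{s+1}}-e^{c'x_s}$. Sum over $s$, take logarithms, and use $\log(1+cz)\asymp\log(1+z)$ for $z\ge0$. ∎

## B. Training Loss Analysis

### B.1 Network Gradient

Features are orthogonal to each other and to the noise. Hence $\langle w_{jr},u_k\rangle$ never increases when $j\ne k$. When $j=k$, it gains $h\mu_k\sum_{i\in S_k}\ell_i$ per step if it is positive, and otherwise stays fixed. Therefore
$$g_k:=\frac1m\sum_r\sigma(\langle w_{kr},u_k\rangle)=g_k^{(0)}+\theta_k\mu_k\sum_{i\in S_k}b_i,\qquad \sigma(\langle w_{jr},u_k\rangle)\lesssim\alpha\quad(j\ne k),\tag{3}$$
where $0.4\le\theta_k\le1$ and $0\le g_k^{(0)}\lesssim\alpha$.

Apart from its feature component, $w_{jr}-w_{jr}^{(0)}$ equals $\sum_i\beta_{jri}\xi_i$. Each step adds
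$$h\big(\mathbf 1[y_i=j]-\operatorname{logit}_j(W,x_i)\big)\sigma'(\langle w_{jr},\xi_i\rangle)$$
to $\beta_{jri}$. This increment has absolute value at most $h\ell_i$. It is nonnegative if $j=y_i$ and nonpositive otherwise. So $|\beta_{jri}|$ is nondecreasing and at most $b_i$, and
$$\big|\langle w_{jr}-w^{(0)}_{jr},\xi_i\rangle-\beta_{jri}\|\xi_i\|^2\big|\le X_i:=\sum_{i'\ne i}b_{i'}|\langle\xi_i,\xi_{i'}\rangle|.\tag{4}$$

### B.2 Proof of Lemma 4.1

We prove by induction on time that
$$X_i\le\tau_{y_i}b_i/20\quad\text{for all }i,\tag{5}$$
and obtain the lemma along the way. Both sides vanish at time $0$. Assume (5) at all times before $t$, and let $i\in S_k$.

*Margins.* If $r\in N_i$ has been active on $\xi_i$ so far, then $\beta_{kri}=b_i$, and (4)–(5) give $\langle w_{kr},\xi_i\rangle>0.45\tau_kb_i$. So these neurons are active at all times before $t$. At those times, (3)–(5) give
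$$0.18\tau_kb_i\le F_k(x_i)-g_k\le1.55\tau_kb_i+c\alpha,\qquad 0\le F_j(x_i)\le0.05\tau_kb_i+c\alpha\quad(j\ne k).$$
As $\alpha\lesssim1/C$, every margin $F_k-F_j$ is at least $-1$. Thus $\ell_i\asymp\mathcal L_i\asymp\sum_{j\ne k}e^{F_j-F_k}$, and
$$e^{-g_k-2\tau_kb_i}\lesssim\ell_i\lesssim e^{-g_k-0.1\tau_kb_i}.\tag{6}$$

*Growth.* Apply Lemma A.3 to $x_s=\tau_kb_i^{(s)}$ with $a_s=h\tau_ke^{-g_k^{(s)}}$. The sequence $a_s$ is the same for the whole class. Hence $b_i\asymp b_{i'}$ for all $i,i'\in S_k$, up to and including time $t$. By (3), we can now write (6) as
$$e^{-c'D_kb_i}\lesssim\ell_i\lesssim e^{-cD_kb_i}.\tag{7}$$
Apply Lemma A.3 again, to $x_s=D_kb_i^{(s)}$ with $a_s=hD_k\le1$. This gives $b_i^{(t)}\asymp\omega_k(t)$.

*Closing the induction.* Since $\mu_j\asymp\mu_k$,
$$n_j\min\{\tau_j,\tau_k\}D_k\le n_j\tau_j\tau_k+n_jn_k\mu_k\tau_k\lesssim n\tau_kD_j.$$
Together with (1), this yields
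$$X_i^{(t)}\lesssim\chi\sum_jn_j\min\{\tau_j,\tau_k\}\,\omega_j(t)\lesssim\chi n\tau_k\omega_k(t)\lesssim\tau_kb_i^{(t)}/C.$$
The implied constants do not depend on $t$, so (5) holds at time $t$ when $C$ is large. ∎

### B.3 Proof of Statement 1

For one step and $i\in S_k$, put
$$P_i=0.2h\Big(\tau_k\ell_i+\mu_k\sum_{i'\in S_k}\ell_{i'}\Big),\qquad Q_i=h\sum_{i'\ne i}\ell_{i'}|\langle\xi_i,\xi_{i'}\rangle|.$$
Both $P_i$ and $2Q_i$ lie in $[0,1]$. By (3) and the persistence of $N_i$, the output $F_k(x_i)$ rises by at least $P_i-Q_i$. Every other output rises by at most $Q_i$. Hence the change in $\mathcal L_i$ is at most
$$\log\big(1+\ell_i(e^{2Q_i-P_i}-1)\big)\le\ell_i(4Q_i-P_i/2).$$
From $2\ell_i\ell_{i'}\le\ell_i^2+\ell_{i'}^2$ we get
$$\sum_i\ell_iQ_i\le h\chi n\sum_i\tau_{y_i}\ell_i^2\le\frac1{16}\sum_i\ell_iP_i.$$
Let $H=\sum_kn_k/D_k$. Two applications of Cauchy–Schwarz, followed by $\ell_i\asymp\mathcal L_i$, give
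$$\mathcal L_S^{(t)}-\mathcal L_S^{(t+1)}\ge\frac1{4n}\sum_i\ell_iP_i\gtrsim\frac hn\sum_k\frac{D_k}{n_k}\Big(\sum_{i\in S_k}\ell_i\Big)^2\gtrsim\frac{\eta}{mH}\big(\mathcal L_S^{(t)}\big)^2.$$
So $1/\mathcal L_S$ gains at least $c\eta/(mH)$ per step, and $\mathcal L_S(W^{(T)})\lesssim mH/(\eta T)$. ∎

## C. Test Loss Analysis

Assume Condition 3.2. Except with probability $\delta/4$, Lemma A.2 holds for all pairs $(A_k^\top A_j,Z_j)$. Condition 3.1(c) gives $T\ge T_1\ge Cm$ and $hD_j\le1/(Cm)$. Therefore
$$\omega_j\gtrsim\min\{hT,1/D_j\}\ge Cmh.\tag{8}$$

### C.1 Key Lemmas for the Test Loss

*Proof of Lemma 4.2.* Fix $j,r$. Let $\beta^*=\max_{i\notin S_j}|\beta_{jri}|$, attained at some $i\in S_l$. If $\beta^*>0$, the neuron was active on $\xi_i$ at the last step that changed $\beta_{jri}$. At that step,
$$0\le\langle w_{jr},\xi_i\rangle\le c\alpha-(\beta^*-h)\|\xi_i\|^2+\chi\tau_l(cn_j\omega_j+n\beta^*).$$
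Since $\chi n$ is small, it follows that
$$\beta^*\lesssim h+\alpha/\tau_l+\chi n_j\omega_j.\tag{9}$$

Let $\beta_{jr}=(\beta_{jri})_{i\in S_j}$ and write
$$v_{jr}=A_k^\top A_jZ_j\beta_{jr}+e_{jr},$$
where $e_{jr}$ collects the initialization and the other classes. By Condition 3.1(a), $\bar\rho=\max_{l'}\rho_{kl'}$ satisfies both $\bar\rho\le C\rho_{kj}$ and $\bar\rho\le\tau_l/n$. Lemma A.2, (8), (9) and Condition 3.2(b) now give
$$\|e_{jr}\|\lesssim\alpha+\bar\rho\sqrt n\,\beta^*\lesssim\alpha+C\rho_{kj}\sqrt n\,(h+\chi n_j\omega_j)\lesssim\iota\nu_j.\tag{10}$$

The entries of $\beta_{jr}$ are nonnegative and $\lesssim\omega_j$, so Lemma A.2 gives $\|v_{jr}\|\lesssim\nu_j$. If $|R|\ge0.7m$, then $|R\cap N_i|\ge0.1m$ for each $i\in S_j$. Every entry of $\frac1m\sum_{r\in R}\beta_{jr}$ is then $\gtrsim\omega_j$. Lemma A.2 and (10) give $\|v_j(R)\|\gtrsim\nu_j$. ∎

*Proof of Lemma 4.3.* For Gaussian noise, write $\langle\bar v_k,\zeta\rangle$ as a sum of $q$ i.i.d. normal variables and apply (2) to each.

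In general, let $M=A_k^\top A_k$ and $c_0\le1/2$. Each row of $M$ has squared norm at most $\|M\|_{\rm op}^2\le\rho_{kk}^2/(2q)$. We can therefore split the rows greedily into $q$ blocks, each of squared Frobenius norm at least $\rho_{kk}^2/(2q)$. A union of $\lceil q/2\rceil$ blocks has Frobenius norm at least $\rho_{kk}/2$ and stable rank at least $\operatorname{sr}(M)/4$. Over all admissible $q$, there are at most $2^{c_0\operatorname{sr}(M)+1}$ such unions. For small $c_0$, Lemma A.2 holds for all of them, except with probability $\delta/4$.

Let $\bar\beta=\frac1m\sum_r\beta_{kr}$. The $\lceil q/2\rceil$ smallest blocks of $MZ_k\bar\beta$ together have norm $\gtrsim\nu_k$. So at least $q/2$ blocks have norm $\gtrsim\nu_k/\sqrt q$. By (10) and Cauchy–Schwarz, the block norms of $\bar v_k$ sum to at least $(c-c'\iota)\sqrt q\,\nu_k$. Now apply (2) to the $q$ independent blocks of $\zeta$. ∎

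### C.2 Proof of Statement 2(a)

Let $x\sim\mathcal D_k$. For $j\ne k$, (3) gives $0\le F_j\le c\alpha+\frac1m\sum_r|\langle v_{jr},\zeta\rangle|$. By the triangle inequality, (2) and Lemma 4.2, $\|F_j\|_{\psi_2}\lesssim\nu_j$. Hence, for every $a>0$,
$$\mathbb P[\text{error and }F_k\ge a]\le2\sum_{j\ne k}e^{-ca^2/\nu_j^2}.\tag{11}$$
By (3) and Lemma 4.1, we always have $F_k\ge g_k\gtrsim\omega_kn_k\mu_k$. Take $a=g_k$. For large $C_1$, the factor $2$ is absorbed into the exponent. ∎

### C.3 Proof of Statement 2(b)

Let $E$ be the event that defines $\mathcal T_k$ or $\mathcal T_k^{\rm all}$. Put $L'=\max\{L,1\}$, $\Gamma=\min_{j\ne k}\Gamma_{kj}$, and
$$G=\big\{\langle\bar v_k,\zeta\rangle\ge L'\max_r\|v_{kr}\|\big\}.$$
Since $\sigma(z)\ge z$, we have $G\subseteq E$ for either definition. Lemmas 4.2 and 4.3, with $q\asymp L'^2$, give
$$\mathbb P[E]\ge\mathbb P[G]\ge e^{-c'L'^2}.$$
This is the only use of the restriction on $L$.

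Set $E'=E$ for $\mathcal T_k^{\rm all}$, and $E'=E\cap\{|R(\xi)|\ge0.7m\}$ for $\mathcal T_k$. On $E'$, Lemma 4.2 gives $F_k\gtrsim L\nu_k$. By (11),
$$\mathbb P[\text{error and }E'\mid E]\le2\sum_{j\ne k}e^{c'L'^2-cL^2\Gamma_{kj}}.$$
For large $C_2$, this proves both bounds whenever $L^2\Gamma\ge C_2L'^2$, and in particular whenever $L\ge1$.

In the remaining case, $L<1$ and $L^2\Gamma<C_2$. On $G$ we have $F_k\gtrsim\nu_k$, so (11) gives $\mathbb P[\text{error and }G]\le2Ke^{-cC_2}\le\mathbb P[G]/2$. The conditional error is then at most $1-e^{-c'}/2$. This is at most $e^{-c_2L^2\Gamma}$ for a small constant $c_2$. ∎

### C.4 Proof of Statement 3

Choose $j\ne k$ that maximizes $\nu_j$. Both minima in the hypothesis are attained at this $j$. Since $F_j\ge\langle\bar v_j,\zeta\rangle$, Lemma 4.2 and (2) give $\mathbb P[F_j\ge c\nu_j]\ge p$. On the other hand,
$$\mathbb EF_k\lesssim\omega_kn_k\mu_k+\nu_k\le2\sqrt{C_3}\,\nu_j.$$
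For small $C_3$, Markov's inequality gives $\mathbb P[F_k\ge c\nu_j]\le p/2$. The error is therefore at least $p/2$. This completes the proof of Theorem 3.4. ∎

## D. Counterexamples to the Printed Statement

The proof above does not use this appendix.

Take $K=2$, Gaussian noise, $\mu_k=1$, $\delta=0.01$ and $n\to\infty$. Labels are uniform except in D.4. Let $A_k=\Sigma_k^{1/2}$, with $\Sigma_k$ diagonal on the orthogonal complement of the features. Set $\sigma_0=m^{-1/2}$ and $\eta=1/(n(1+\max_k\tau_k))$. All times considered are polynomial in $n$. The symbols $O$ and $\Omega$ may now hide dependence on $C$, and a tilde hides powers of $\log n$.

| Example | $m$ | Covariances | Order of $\tau_k$ | Order of $\rho_{kj}$ | $\alpha$, up to logarithms |
|---|---|---|---|---|---|
| D.1 | $n^8$ | $\Sigma_k=n^{-5}I_m$ | $n^3$ | $n^{-1}$ | $n^{-5/2}$ |
| D.2 | $n^{10}$ | $\Sigma_1=B\oplus n^{-3}I_{n^6}$, $\Sigma_2=B\oplus0$ | $n^3,\ n^2$ | $1$ | $n^{-7/2}$ |
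| D.3 | $n^{16}$ | $\Sigma_k=n^{-12}I_{n^{24}}$ | $n^{12}$ | $1$ | $n^{-2}$ |
| D.4 | $n^{10}$ | $\Sigma_k=B$ | $n^2$ | $1$ | $n^{-4}$ |
| D.5 | $n^{100}$ | $\Sigma_k=\lambda_kI_{d_0}\oplus n^{-110}I_m$ | $n^{-10}$ | $n^{-30}$ | $n^{-50}$ |

Here $B=n^{-2}I_{n^4}\oplus m^{-1}I_{2m}$, $\ \lambda_2=C\lambda_1=\lambda=n^{-30}$, and $d_0=\lceil C^2\log(2/\delta)\rceil$.

Each row satisfies Condition 3.1 with probability $1-o(1)$ over the labels. It also satisfies the remaining requirements of Xu and Chen:

- $\tau_k\ge Cn^{3/2}(\Lambda\max_{j,l}\rho_{jl})^{1/2}/n_k$, and each noise coordinate exceeds a positive constant with probability at least $0.4$.
- $m/(C\log(n/\delta))$ is at least the ratio of the extreme nonzero eigenvalues of $\Sigma_k$.
- $mn\sigma_0^2=\Omega(\log(n/\delta)\log^2T)$, $\ \min\{m,d,\operatorname{rank}A_k\}\ge0.9m+Cn$, and $d\ge C\log(mn/\delta)$.
- $\eta\le mn\log T/\tau_k$ for $T\ge2$, and $\eta\le1/(C(1+\sqrt{1.5\tau_k})^2)$.

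By (7), $\mathcal L_S\gtrsim(1+hT\min_kD_k)^{-c'}$ in these examples. So a sufficiently small constant training loss forces $T\ge T_1$, which we assume in D.2–D.5.

### D.1 The Time Bound

For $\epsilon=1/2$, the printed bound is $T=\tilde O(n^4/\eta)$. At such a time, all training outputs are $\lesssim hTD_k+\alpha=o(1)$. The loss is therefore $\log2-o(1)>\epsilon$.

### D.2 The Class Weights

The printed signal-to-noise ratio of class $1$ is of order $n$, so the printed Statement 2(a) gives error $e^{-\Omega(n)}$. However, $\omega_1/\omega_2\lesssim(\log n)/n$, so $\mathrm{SNR}_{12}$ and $\Gamma_{12}$ tend to zero. Condition 3.2 holds, because the stable ranks are at least $n^4$ and $\nu_j\gtrsim n^{-5/2}$. Statement 3 of Theorem 3.4 shows that the error is at least $c_3$.

### D.3 The Initialization

The printed error bound is again $e^{-\Omega(n)}$. For a fresh input of class $1$, we have $\max_i|\langle\xi_i,\xi\rangle|\lesssim\log n$ with probability $1-o(1)$. By Lemma 4.1, training changes its outputs by $\tilde O(n^{-11})$.

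Given the input, $F_2(W^{(0)},x)-F_1(W^{(0)},x)$ is an average of $m$ i.i.d. symmetric terms. Their standard deviation and sub-Gaussian norm are of order $\sigma_0\|\xi\|\asymp n^{-2}$. By the Berry–Esseen theorem, the average is asymptotically normal with scale $n^{-10}$. The expected test error is therefore at least $1/2-\delta-o(1)$, whereas the printed statement makes it at most $\delta+o(1)$.

### D.4 The Long-Tailed Distribution

Choose the label probabilities so that $n_1/n_2$ is a large constant. The hypothesis of the printed Statement 2(b) then holds for class $1$.

Training does not change the projections of the weights onto $\operatorname{range}(B)\cap\{\xi_1,\dots,\xi_n\}^\perp$. This space has dimension at least $2m$, so the $2m$ vectors $v_{jr}$ are almost surely linearly independent. The test pre-activations therefore have a nondegenerate Gaussian law. With some probability $\pi>0$, we have both $R(\xi)=\emptyset$ and $F_2>F_1$.

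Such an input meets the inequality defining $\mathcal T_1$ for every $L$, because both sides are zero. Hence $\mathcal L^{0-1}_{\mathcal T_1}\ge\pi$ for all $L$, while the printed bound tends to zero as $L\to\infty$.

### D.5 The Stable Rank

Let $T_1\le T=\tilde O(m/\eta)$, which covers both the printed time scale and ours. Then $\omega:=\omega_1\asymp\omega_2=\tilde\Theta(1/n)$, and Condition 3.2(b) holds. The printed bound for class $1$ is $\exp(-\Omega(n/\lambda^2))$. We show that the error is at least $\exp(-O(1/\lambda^2))$.

*Reduction to the first block.* With high probability we may take $\chi=\tilde O(n^{-20})$. By (7), $\ell_i=\tilde\Omega(1)\gg n\chi$, so a neuron that becomes active on an example of its own class stays active. Noise responses and competing outputs on training inputs are $\tilde O(n^{-11})$. Thus the $\ell_i$ with $i\in S_2$ agree up to a factor $1+\tilde O(n^{-11})$. Let $b$ be the accumulated gradient of one of these examples.

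Fix a neuron $w$ of class $2$. For $i\in S_2$, let $z_i\in\mathbb R^{d_0}$ be the first block of $\zeta_i$. Let $a_i$ be the value of $b$ when $w$ is first active on $\xi_i$, with $a_i=\infty$ if it never is. Put
$$\Psi(b)=\sum_{i\in S_2}(b-a_i)_+\,z_i.$$
The derivation of (9) applies at every time and does not use Condition 3.2. It bounds the coefficients of the other class by $\tilde O(n^{-40}+n^{-19}b)$. Up to and including the activation of $i$, we therefore have
$$\big|\langle w,\xi_i\rangle/\lambda-U\gamma_i-\langle\Psi(b),z_i\rangle\big|\le n^{-8}(b+U).\tag{12}$$
Here $U\gamma_i$ is the contribution of the second block of $w^{(0)}$, with $U\asymp n^{-25}$. The $\gamma_i$ are independent standard normals, independent of the $z_i$.

With probability $1-o(1)$, three further properties hold:

- $|\gamma_i|\ge n^{-2}$ for all $i$.
- $\|\sum_{\gamma_i>0}z_i\|\ge2$.
- For every unit vector $z$, at least $cn$ indices satisfy $\gamma_i\in[-2,-1]$ and $\langle z,z_i\rangle\ge3$.

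The last is the uniform law of large numbers for half-spaces in fixed dimension.

*Growth.* The function $\|\Psi\|$ starts with slope at least $2$ and is convex between activations. By (12), an activation at $a_i>0$ changes its slope by
$$\frac{\langle\Psi(a_i),z_i\rangle}{\|\Psi(a_i)\|}\ge\frac{U|\gamma_i|/2-n^{-8}a_i}{\|\Psi(a_i)\|}.$$
By induction over the at most $n$ activations, the slope stays above $1$ and $\|\Psi(b)\|\ge b$.

At the first iterate with $\|\Psi\|\ge U$, we have $\|\Psi\|\le2U$, since $h\asymp n^{-102}$. By (12), the $cn$ indices associated with $z=\Psi/\|\Psi\|$ are active by then. Each adds at least $1/4-n^{-8}$ to the slope. Since $\omega\gg U$, it follows that $\|\Psi\|\gtrsim n\omega$ at time $T$. By Markov's inequality, with high probability this holds for at least half the neurons of class $2$.

*Test error.* For those neurons, the first block of $v_{2r}$ has norm $\gtrsim\sqrt{\lambda_1\lambda_2}\,n\omega$. The first block of every $v_{1r}$ has norm $\lesssim\lambda_1n\omega$, by (9) and the bound $2\sqrt n$ on the operator norm of a $d_0\times n_1$ Gaussian matrix. These two scales differ by the factor $\sqrt C$.

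Let $f_j(\zeta)=\frac1m\sum_r\sigma(\langle v_{jr},\zeta\rangle)$. Averaging over the unit sphere of the first block gives a unit $z$ with $f_2(z)-f_1(z)=\Omega(\lambda n\omega)$. Also $\|v_{jr}\|=O(\lambda n\omega)$ and $g_1=O(n\omega)$. By homogeneity and Markov's inequality, there is $t=O(1/\lambda)$ such that $\zeta\sim\mathcal N(tz,I)$ is misclassified with probability at least $1/2$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio shows that the error under $\mathcal N(0,I)$ is at least $e^{-t^2}/4=\exp(-O(1/\lambda^2))$. ∎
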